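# The Volterra Speed Limit: Optimal Sample Complexity, Stepsize Schedules, and Hele-Shaw Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** On large orthogonally invariant least squares problems, the linear rate of stochastic gradient descent (SGD) is read off from a Volterra equation and depends only on the limiting Hessian spectrum $\mu$. We ask for the best rate compatible with $\mu$, and whether it depends on the data being random. We allow every method that combines past stochastic gradients with predetermined scalar coefficients, under any predetermined importance sampling. For consistent problems in dimension $d$, the optimal number of samples per unit decrease of the log loss is $(\mathcal S(\mu)+o(1))\,d$, whatever the singular vectors of the data. The constant $\mathcal S(\mu)$ is the time that a Hele-Shaw flow on the Riemann sphere takes to travel from $0$ to $\infty$. For $n$ samples with a Marchenko–Pastur spectrum, the cost is $nd/|n-d|$. Finally, for SGD without momentum, no predetermined stepsize schedule improves on the best constant stepsize to leading order.

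## 1 Introduction

Paquette, Lee, Pedregosa and Paquette [15] showed that the loss of SGD on a large orthogonally invariant least squares problem follows a Volterra equation. Their convergence rate can be restated as a cost. Let $\mu$ be the limiting spectrum of the Hessian, $\lambda^->0$ its left edge, and $r$ the ratio of features to samples. Set

$$\Phi(\ell)=\int\frac{\lambda^2}{\lambda-\ell}\,d\mu(\lambda),\qquad 0<\ell<\lambda^-.$$

For a convergent stepsize $\gamma$ above their critical value, the loss after $t$ epochs decays like $e^{-2\gamma\ell t}$, where the *Malthusian exponent* $\ell$ solves $\frac{\gamma r}{2}\Phi(\ell)=1$. Eliminating $\gamma$, each factor of $e$ in the loss costs $d\,\Phi(\ell)/(4\ell)$ samples.

Our starting point is that this is the cost of a half-plane. Define a measure on $\mathbb C$ by

$$dm_\mu(\zeta)=\frac1\pi\left(\int\frac{\lambda^2}{|\lambda-\zeta|^4}\,d\mu(\lambda)\right)d^2\zeta .$$

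Direct integration gives

$$\frac{\Phi(\ell)}{4\ell}=\int_{\mathbb C}\Big(1-\frac{\operatorname{Re}\zeta}{\ell}\Big)_+dm_\mu(\zeta).$$

The integrand is nonnegative and subharmonic, equals $1$ at the origin, and vanishes on a half-plane containing the spectrum. The Malthusian exponent is the position of its boundary, and the freezing transition of [15] occurs when this boundary touches the spectrum. It is natural to try other shapes, and so we define

$$\mathcal S(\mu)=\inf\Big\{\int_{\mathbb C}u\,dm_\mu:\ u\ge0\text{ subharmonic on }\mathbb C,\ u(0)\ge1\Big\}.\tag{1}$$

*Is there an algorithm whose cost is $\mathcal S(\mu)$? Can an algorithm do better on data that are not random?* For methods with predetermined scalar coefficients, we prove that the answers are yes and no.

**Notation.** We write $d^2\zeta$ for area measure, $\widehat{\mathbb C}$ for the Riemann sphere, $\log^+=\max(\log,0)$, and $\preceq$ for the semidefinite order. A set is *symmetric* if it is invariant under complex conjugation.

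### 1.1 Problem setting

We consider the consistent least squares problem

$$f(x)=\frac1{2n}\sum_{i=1}^n(a_i^Tx-b_i)^2,\qquad b=A\tilde x,\qquad H=\tfrac1nA^TA .$$

The matrix $A\in\mathbb R^{n\times d}$ has nonzero rows $a_i^T$ and rank $d\ge2$. If the rank is smaller than the number of features, we restrict to the row space and let $d$ be the rank.

A *linear method* with $K$ samples consists of real numbers $c_{kl}$ and positive probability vectors $p_0,\dots,p_{K-1}$. It draws independent indices $i_l\sim p_l$ and computes

$$x_k=x_0+\sum_{l<k}c_{kl}\,g_l\quad(k\le K),\qquad g_l=\frac{a_{i_l}(a_{i_l}^Tx_l-b_{i_l})}{n\,p_{l,i_l}}.\tag{2}$$

The coefficients and probabilities may depend on $A$ in any way, but not on $x_0$, $b$ or the draws. This covers stepsize schedules, any number of momentum buffers, averaging and restarts. It also covers i.i.d. minibatches of varying sizes, since a point may be repeated.

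Let $K(A,\delta)$ be the least $K$ for which some linear method satisfies $\mathbb Ef(x_K)\le\delta f(x_0)$ for all $x_0$. Let $K_{\rm sgd}(A,\delta)$ be the same quantity for the methods $x_{k+1}=x_k-h_kg_k$ with $h_k\in\mathbb R$.

We study sequences of problems with $d\to\infty$.

**Assumption 1.1 (Spectrum).** There is a probability measure $\mu$ with compact support $\Lambda\subset(0,\infty)$ such that:

1. The eigenvalues $\lambda_1,\dots,\lambda_d$ of $H$ satisfy $\frac1d\sum_j\delta_{\lambda_j}\to\mu$ weakly and $\max_j\operatorname{dist}(\lambda_j,\Lambda)\to0$.
2. The set $\Lambda$ is a finite union of intervals and points, and each Borel subset of $\Lambda$ of positive length has positive $\mu$-measure.

Nothing is assumed about the singular vectors, the row norms or $n$.

**Examples.** Gaussian data with a limiting aspect ratio different from $1$ satisfy the assumption almost surely. So does any planted spectrum with these two properties. Its singular vectors may be Haar distributed, as in [15], or completely localized, as for a diagonal matrix.

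### 1.2 Main contributions

**The exact sample complexity.** The best case, the average case and the worst case over the singular vectors have the same leading constant.

**Theorem 1.1 (Speed limit).** *Under Assumption 1.1, for every $\varepsilon>0$ there is a $C$ such that, for all large $d$ and all $\delta\in(0,1)$,*

$$(\mathcal S(\mu)-\varepsilon)\,d\log\tfrac1\delta\ \le\ K(A,\delta)\ \le\ (\mathcal S(\mu)+\varepsilon)\,d\log\tfrac1\delta+Cd .$$

*If the left singular vectors of $A$ are Haar distributed and $n=O(d)$, then with probability tending to one the upper bound is attained with uniform sampling.*

The lower bound holds for each individual matrix, even though the method may be designed for that matrix. It is uniform in $\delta$, so it is not restricted to a bounded number of epochs.

**The best shape is a Hele-Shaw cell.** Inject fluid at the origin of $\widehat{\mathbb C}$ at unit rate. Let each region hold an amount of fluid equal to its $m_\mu$-measure, and let $\Lambda$ absorb the fluid that reaches it.

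Formally, let $G\supset\Lambda$ be a symmetric finite union of bounded smooth Jordan domains with disjoint closures, such that $0\notin\overline G$. Let $V_{t,G}$ be the least nonnegative lower semicontinuous function on $\widehat{\mathbb C}\setminus\overline G$ that is a supersolution of

$$\Delta V\le2\pi(m_\mu-t\delta_0).\tag{3}$$

The region occupied at time $t$ is $\Omega_t=\bigcup_G\{V_{t,G}>0\}$.

**Theorem 1.2 (Hitting time).** *If $\mu$ satisfies Assumption 1.1(2), then $\infty\in\Omega_t$ if and only if $t>\mathcal S(\mu)$.*

**Stepsizes alone give only half-planes.** Chebyshev stepsizes fully accelerate deterministic gradient descent on quadratics. With one sample per step, no such effect survives, even with long or negative steps.

**Theorem 1.3 (Stepsize schedules).** *Theorem 1.1 holds for $K_{\rm sgd}$ with $\mathcal S(\mu)$ replaced by*

$$\mathcal S_{\rm sgd}(\mu)=\inf_{0<\ell<\lambda^-}\frac{\Phi(\ell)}{4\ell}.$$

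*The upper bound is attained with a constant stepsize and a constant sampling distribution.*

Thus the tuned average-case rate of [15] is also the best-case rate of SGD.

| Method | Shape | Samples per factor $e$ | Isotropic features, $r\uparrow1$ |
|---|---|---|---|
| SGD, best constant stepsize | half-plane | $d\,\mathcal S_{\rm sgd}(\mu)$ | $\sim d/(1-r)^2$ |
| SGD, best schedule | half-plane | $d\,\mathcal S_{\rm sgd}(\mu)$ | $\sim d/(1-r)^2$ |
| Best linear method | Hele-Shaw cell | $d\,\mathcal S(\mu)$ | $d/(1-r)$ |

**Table 1: Optimal asymptotic costs.** The last entry is exact for every $r<1$ (Section 3).

**Related work.** *Volterra equations and contours.* The analysis of [15] has been extended to more general delocalized data [16] and to particular momentum methods [14, 11]. The closest work to ours is that of Yarotsky [21], building on [22]. He identifies time-invariant methods with contours in the complex plane and writes their total noise as a contour integral, under a spectral closure assumption on the fourth moments of the data. He then improves the exponents for power-law spectra using contours with a corner. The idea of designing a stochastic method through a shape is his. We determine the optimal shape for linear rates, remove the assumption on the data, and prove a matching bound for all time-varying methods.

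*Acceleration and lower bounds.* Accelerated bounds that depend on the spectrum appear in [10, 1, 23] and, using preconditioners outside the class (2), in [4]. They hold up to constant or logarithmic factors. Known lower bounds concern particular methods [12] or constructed hard instances [2, 20]. The reduction of oblivious methods to polynomials is used in [2]. We know of no earlier determination of the leading constant for a general spectrum. Using importance sampling to control fourth moments goes back to [19, 13, 3].

*Potential theory.* Without sampling noise, the optimal rate per iteration is given by the Green function of the complement of $\Lambda$ [5], and average-case optimal methods come from orthogonal polynomials on the real line [17]. Formula (1) is a stochastic counterpart, in which the mass of $\mu$ matters as well as its support. The formulation (3) of Hele-Shaw flow is classical; see [7, 8].

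## 2 Complexity of linear methods: reduction to potential theory

We outline the proof of Theorem 1.1. The appendices contain the full arguments.

**Step 1: Removing the singular vectors.** The covariance of the iterates need not be diagonal in the eigenbasis of $H$, so we follow its Cholesky pivots. The $j$-th pivot dominates the second moment of a scalar copy of the method. At step $k$, this copy sees a random curvature with mean $\lambda_j$ and variance $\lambda_j^2(1/v_{jk}-1)$. Because a sampled Hessian has rank one, $\sum_jv_{jk}\le1$. Each sample therefore supplies one unit of precision, to be shared among the eigenvalues.

**Step 2: Precision pays for roots.** Let $P$ be the residual polynomial of the noiseless method. The reciprocal distances from $\lambda_j$ to the roots of $P=\sqrt\delta e^{i\theta}$ are the moduli of the eigenvalues of an explicit matrix. Its mean squared Frobenius norm is at most the total precision received by the scalar copy. Summing over the spectrum gives, up to lower-order corrections,

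$$K\ge d\int\log^+(|P|^2/\delta)\,dm_\mu .$$

The integrand is subharmonic and equals $\log(1/\delta)$ at the origin. This is the lower bound.

**Step 3: The extremal shape.** Until the fluid reaches $\infty$, the function $V_{t,G}$ certifies a lower bound of $t$ in (1). Afterwards, the Green function of the occupied region has cost less than $t$. It can be approximated by a multiple of $\log^+|Q|$ for a polynomial $Q$.

**Step 4: From a shape to an algorithm.** We build a recursion from the polynomials that are orthonormal on the roots of $Q^L=1$. Parseval's identity gives its response to noise. Batch sizes and sampling probabilities are then chosen to meet the bound of Step 2.

## 3 Explicit formulas for isotropic features

For the Marchenko–Pastur law, $m_\mu$ has a hidden rotational symmetry about the injection point.

**Theorem 3.1 (Isotropic features).** *If $\mu$ is the Marchenko–Pastur law with ratio $r<1$, then $\mathcal S(\mu)=1/(1-r)$.*

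*Proof.* Let $U(\zeta)=\int\lambda^2|\lambda-\zeta|^{-2}d\mu$, so that $m_\mu=\Delta U/(4\pi)$ off $\Lambda$. Parametrize $\widehat{\mathbb C}\setminus\Lambda$ by $\zeta=1+r-\sqrt r(z+1/z)$ with $|z|<1$. The Stieltjes transform of $\mu$ gives $\int\frac{\lambda}{\lambda-\zeta}d\mu=z/\sqrt r$, and hence $\Phi(\zeta)=(1+r)z/\sqrt r-z^2$. Since $U=\operatorname{Im}\Phi/\operatorname{Im}\zeta$,

$$rU=\frac{|z|^2(1+r-2\sqrt r\operatorname{Re}z)}{1-|z|^2}=\frac{1-r}{1-|w|^2}-1+2\sqrt r\operatorname{Re}z,\qquad w=\frac{z-\sqrt r}{1-\sqrt rz}.$$

The last two terms are harmonic. Thus $m_\mu$ is radial in $w$, and

$$m_\mu(|w|<s)=\frac{(1-r)s^2}{r(1-s^2)^2}.$$

The point $\zeta=0$ is $w=0$, and $\zeta=\infty$ is $w=-\sqrt r$. Any $u$ in (1) is therefore subharmonic on $|w|<\sqrt r$, and the sub-mean value inequality gives $\int u\,dm_\mu\ge1/(1-r)$.

Conversely, for $\sqrt r<s<1$ let $g$ be the Green function of $|w|<s$ with pole at $-\sqrt r$, extended by zero. It is subharmonic in $\zeta\in\mathbb C$, and its means over circles $|w|=\text{const}$ are at most $g(0)$. Hence $\mathcal S(\mu)\le m_\mu(|w|<s)$. Let $s\downarrow\sqrt r$. ∎

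The functional $\mathcal S$ is invariant under dilations of $\mu$, and $A^TA$ and $AA^T$ have the same nonzero eigenvalues. So with $n$ samples and $d$ features, on either side of $n=d$, the optimal cost is $(1+o(1))\,nd/|n-d|$.

For comparison, $1\le\Phi(\ell)\le(1+r)/\sqrt r-1$. It follows that $\mathcal S_{\rm sgd}\sim\frac14(1-\sqrt r)^{-2}\sim(1-r)^{-2}$ as $r\uparrow1$.

**Conclusion and future work.** The Malthusian rate is one value of a functional whose minimum is the exact complexity of linear methods, for all singular vectors. Our bounds count stochastic gradients, and not the work of computing the coefficients or the sampling probabilities. They concern the mean loss on consistent problems. They do not cover adaptive coefficients, reshuffling, or methods that store information for each row. We also leave open the hard-edge case $\lambda^-=0$.

---

# Supplementary material

1. Appendix A compares arbitrary data with scalar recursions.
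2. Appendix B proves the lower bound in Theorem 1.1.
3. Appendix C proves Theorem 1.2.
4. Appendix D proves the upper bound in Theorem 1.1.
5. Appendix E proves Theorem 1.3.

## A Reduction to scalar recursions

### A.1 Schemes and transposition

Put $X_l=a_{i_l}a_{i_l}^T/(np_{l,i_l})$. These matrices are independent, symmetric and of rank one. Their mean is $H$, and $g_l=X_l(x_l-\tilde x)$. A *scheme* with input $y$ is a recursion

$$y_k=\alpha_ky+\sum_{l<k}c_{kl}X_ly_l\quad(0\le k\le K),\qquad\alpha_K=1,\tag{4}$$

with real coefficients. Its output is $y_K=My$, where

$$M=I+\sum_{s\ge1}\ \sum_{K>k_1>\dots>k_s\ge0}c_{Kk_1}c_{k_1k_2}\cdots c_{k_{s-1}k_s}\alpha_{k_s}\,X_{k_1}\cdots X_{k_s}.\tag{5}$$

**Lemma A.1.** *If a linear method with $K$ samples achieves accuracy $\delta$, then some scheme with $K$ samples satisfies $\mathbb E[MHM^T]\preceq\delta H$. Conversely, if such a scheme exists, then $K(A,2\delta)\le K$.*

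*Proof.* The errors $x_k-\tilde x$ of a linear method form a scheme with all $\alpha_k=1$, and accuracy $\delta$ means $\mathbb E[M^THM]\preceq\delta H$. By (5), the transpose of the output matrix of a scheme is the output matrix of another scheme: reverse time, and exchange $\alpha_k$ with $c_{Kk}$. This proves the first claim.

For the second, transpose the scheme and perturb its coefficients so that all $\alpha_k\ne0$. By continuity, we can keep $\mathbb E[M^THM]\preceq2\delta H$. The vectors $y_k/\alpha_k$ are then the errors of a linear method. ∎

Let $\mathsf C=(c_{kl})$, a strictly lower triangular matrix. Define the polynomials $P_k(\lambda)=[(I-\lambda\mathsf C)^{-1}\alpha]_k$ and $G_{kl}(\lambda)=[(I-\lambda\mathsf C)^{-1}\mathsf C]_{kl}$. Then (4) is equivalent to

$$y_k=P_k(H)y+\sum_{l<k}G_{kl}(H)(X_l-H)y_l.\tag{6}$$

The vectors $(X_l-H)y_l$ are martingale differences.

Replacing $y$ by $1$ and each $X_l$ by a scalar $z_l$ turns $y_K$ into a multi-affine polynomial $\Pi(z_0,\dots,z_{K-1})$. Its diagonal is $P=P_K$, and $P(0)=1$. For independent $z_l$ with means $e_l$ and variances $D_l>0$, write

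$$\|\Pi\|_{e,D}^2=\mathbb E\,\Pi(z)^2=\sum_{S\subset\{0,\dots,K-1\}}(\partial_S\Pi(e))^2\prod_{l\in S}D_l.\tag{7}$$

A scalar in place of $e$ denotes a constant vector.

### A.2 Cholesky pivots

Work in an eigenbasis of $H$. For $S\succeq0$ define

$$\operatorname{piv}_j(S)=\inf\{x^TSx:\ x_j=1,\ x_l=0\text{ for }l>j\}.$$

This function is monotone and superadditive. For diagonal $T$ it satisfies $\operatorname{piv}_j(TST)\ge T_{jj}^2\operatorname{piv}_j(S)$, with equality when $T$ is invertible. If $S=LL^T\succ0$ with $L$ lower triangular, then $\operatorname{piv}_j(S)=L_{jj}^2$.

**Lemma A.2 (One unit of precision).** *Let $X$ be one of the $X_l$ and let $\Sigma\succ0$. Put $B=H\Sigma H$ and $N=\mathbb E[(X-H)\Sigma(X-H)]$. Then $N\succ0$ and*

$$\sum_j\frac{\operatorname{piv}_j(B)}{\operatorname{piv}_j(B)+\operatorname{piv}_j(N)}\le1 .$$

*Proof.* Write $(B+N)^{-1/2}X\Sigma^{1/2}=\xi\eta^T$ with $|\eta|=1$. Since $B+N=\mathbb E[X\Sigma X]$, we have $\mathbb E\,\xi\xi^T=I$. Bessel's inequality gives

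$$\operatorname{tr}\big((B+N)^{-1}B\big)=\|\mathbb E\,\xi\eta^T\|_F^2\le\mathbb E|\eta|^2=1 .$$

The $d\ge2$ eigenvalues of $(B+N)^{-1}B$ are positive, so each is less than $1$. Hence $N\succ0$.

Let $L_N,L_B$ be the Cholesky factors and put $L=L_N^{-1}L_B$. This matrix is lower triangular, with $L_{jj}^2=\operatorname{piv}_j(B)/\operatorname{piv}_j(N)$. In terms of the eigenvalues $s_j$ of $LL^T$, the trace bound reads $\sum_js_j/(1+s_j)\le1$.

Let $\mathsf e_k$ be the elementary symmetric polynomials. Since $\sum_js_j/(1+s_j)=\sum_kk\,\mathsf e_k(s)/\sum_k\mathsf e_k(s)$, the bound is equivalent to

$$\sum_{k\ge2}(k-1)\,\mathsf e_k(s)\le1 .$$

By the Cauchy–Binet formula, $\mathsf e_k(s)$ is the sum of the squares of all $k\times k$ minors of $L$. Keeping only the principal minors gives $\mathsf e_k(s)\ge\mathsf e_k(L_{11}^2,\dots,L_{dd}^2)$. So the bound also holds with $L_{jj}^2$ in place of $s_j$. ∎

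**Proposition A.3.** *Suppose a scheme satisfies $\mathbb E[MHM^T]\preceq\delta H$. Then there are $v_{jk}\in(0,1)$ with $\sum_jv_{jk}\le1$ for each $k$ such that, with $o_{jk}=1/v_{jk}-1$,*

$$\|\Pi\|^2_{\lambda_j,\ \lambda_j^2o_{j\cdot}}\le\delta\qquad\text{for all }j.$$

*Proof.* Take an input independent of the draws with $\mathbb E\,yy^T=H$. Put $\Sigma_k=\mathbb E\,y_ky_k^T$ and $N_k=\mathbb E[(X_k-H)\Sigma_k(X_k-H)]$.

Each $\Sigma_k$ is zero or positive definite, by induction. Indeed, let $l<k$ be the largest index with $c_{kl}\Sigma_l\ne0$. Conditioning on everything before $X_l$ gives $\Sigma_k\succeq c_{kl}^2N_l\succ0$. If there is no such index, then $y_k=\alpha_ky$.

By Lemma A.2, we can write $\operatorname{piv}_j(N_k)=\lambda_j^2o_{jk}\operatorname{piv}_j(\Sigma_k)$ with $v_{jk}$ as stated. When $\Sigma_k=0$, take $v_{jk}=1/d$. Now (6) and superadditivity give

$$\operatorname{piv}_j(\Sigma_k)\ge\lambda_jP_k(\lambda_j)^2+\sum_{l<k}G_{kl}(\lambda_j)^2\,\lambda_j^2o_{jl}\operatorname{piv}_j(\Sigma_l).$$

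The second moments of the scalar recursion, multiplied by $\lambda_j$, satisfy this relation with equality. Hence $\lambda_j\|\Pi\|^2_{\lambda_j,\lambda_j^2o_{j\cdot}}\le\operatorname{piv}_j(\Sigma_K)\le\delta\lambda_j$. ∎

## B The lower bound

### B.1 Roots and precision

Let $Q$ be a polynomial with $|Q(\lambda)|<1$. Then

$$\int_0^{2\pi}\sum_{\zeta:\,Q(\zeta)=e^{i\theta}}\frac1{|\zeta-\lambda|^2}\,\frac{d\theta}{2\pi}=\frac1\pi\int\frac{\log^+|Q(\zeta)|^2}{|\zeta-\lambda|^4}\,d^2\zeta .\tag{8}$$

To see this, note that $\log^+|Q|$ is the average of $\log|Q-e^{i\theta}|$. Its Laplacian is therefore $2\pi$ times the averaged counting measure of the roots. Integrate by parts against $|\zeta-\lambda|^{-2}$, whose Laplacian is $4|\zeta-\lambda|^{-4}$. There are no boundary terms, because $\log^+|Q|$ vanishes near $\lambda$ and grows logarithmically.

**Lemma B.1 (Key lemma).** *If the polynomial $\Pi$ of a scheme satisfies $\|\Pi\|_{\lambda,D}^2<\delta$, then*

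$$\frac1\pi\int\frac{\log^+(|P(\zeta)|^2/\delta)}{|\zeta-\lambda|^4}\,d^2\zeta\le\sum_{k<K}\frac1{D_k}.$$

*Proof.* Let $\tau_k=\mathbb E\,y_k^2$ in the scalar recursion, and let $\sigma_k^2=D_k\tau_k$. If $\tau_k=0$ for some $k<K$, then $y_k$ is the zero polynomial and we delete that step. By (6),

$$\tau_k=P_k(\lambda)^2+\sum_{l<k}G_{kl}(\lambda)^2\sigma_l^2 .$$

For $k,l<K$ define

$$\rho_k=\frac{P_k(\lambda)}{\sigma_k},\qquad W_{kl}=\frac{G_{kl}(\lambda)\sigma_l}{\sigma_k},\qquad w_l=\frac{G_{Kl}(\lambda)\sigma_l}{\sqrt\delta},\qquad q_0=\frac{P(\lambda)}{\sqrt\delta}.$$

The formula for $\tau_k$ yields

$$\|W\|_F^2+|\rho|^2=\sum_k1/D_k,\qquad q_0^2+|w|^2=\tau_K/\delta<1.\tag{9}$$

Setting every $z_l=\lambda+s$ in (6) gives

$$q(s):=P(\lambda+s)/\sqrt\delta=q_0+s\,w^T(I-sW)^{-1}\rho .$$

For $|\omega|=1$ put $W_\omega=W+\rho w^T/(\omega-q_0)$. Since $W$ is nilpotent, the matrix determinant lemma gives

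$$\det(I-sW_\omega)=\frac{\omega-q(s)}{\omega-q_0}.$$

So the reciprocals of the roots of $q=\omega$ are the nonzero eigenvalues of $W_\omega$. By Schur's inequality, $\sum_{q(s)=\omega}|s|^{-2}\le\|W_\omega\|_F^2$.

On the unit circle, $(\omega-q_0)^{-1}$ has mean zero and mean squared modulus $(1-q_0^2)^{-1}$. The average of $\|W_\omega\|_F^2$ is therefore $\|W\|_F^2+|\rho|^2|w|^2/(1-q_0^2)$. By (9), this is at most $\sum_k1/D_k$. Now apply (8). ∎

### B.2 Merging nearby eigenvalues

Proposition A.3 limits the sum of the $v_{jk}$, whereas Lemma B.1 involves $v_{jk}/(1-v_{jk})$. These differ when a step concentrates on few eigenvalues. We remove the difference by averaging over nearby eigenvalues, using three facts.

**(a)** By (7) and Hölder's inequality, $\log\|\Pi\|_{e,D}^2$ is nondecreasing and convex in $(\log D_k)_k$.

**(b)** For $0<\theta<1$,

$$\|\Pi\|^2_{e',(1-\theta)D}\le\|\Pi\|_{e,D}^2\,\exp\sum_k\frac{(e_k'-e_k)^2}{\theta D_k}.$$

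In one variable, this follows from $(x+sy)^2\le(1+\frac{s^2}{\theta D})(x^2+\theta Dy^2)$. Inequalities between positive quadratic forms are preserved by tensor products.

**(c)** If $m\ge2$ positive numbers $v_j$ have sum at most $1$ and mean $\bar v$, then the geometric mean of the numbers $1/v_j-1$ is at least $1/\bar v-1$.

For (c), let $\hat v\le\bar v$ be the geometric mean of the $v_j$, and write $1-v_j=(1-m\bar v)+\sum_{l\ne j}v_l$. By superadditivity of the geometric mean, the numbers $1-v_j$ have geometric mean at least $1-m\bar v+(m-1)\hat v$. Divide by $\hat v$.

### B.3 Proof of the lower bound in Theorem 1.1

Suppose the bound fails. Then there is an $s<\mathcal S(\mu)$ and, along a subsequence of dimensions, methods of accuracy $\delta=\delta_d$ with $1\le K\le s\,d\log(1/\delta)$. Apply Lemma A.1 and Proposition A.3.

Divide a fixed compact subinterval of $(0,\infty)$ containing the eigenvalues into bins of length $d^{-1/2}$. Discard the bins with fewer than $d^{1/4}$ eigenvalues. This discards $O(d^{3/4})$ eigenvalues. For each remaining bin, let $J$ be its set of indices and $\lambda_J$ its left endpoint. Put

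$$\bar v_{Jk}=\frac1{|J|}\sum_{j\in J}v_{jk},\qquad T_J=\sum_k\bar v_{Jk}.$$

Then $\sum_J|J|\,T_J\le K$, so $T_J\le Kd^{-1/4}$. Also $\bar v_{Jk}\le d^{-1/4}$.

Fix $J$ and set $\theta=d^{-1/8}$. For each $k$, choose $j(k)\in J$ maximizing $v_{jk}$, and let $e_k=\lambda_{j(k)}$. For the other $j\in J$ we have $v_{jk}\le\frac12$, and so $1/o_{jk}\le2v_{jk}$. By (a) and (b), for every $j\in J$,

$$\|\Pi\|^2_{e,\ (1-\theta)\lambda_J^2o_{j\cdot}}\le\delta\exp\Big(Cd^{-7/8}\sum_kv_{jk}\Big).$$

The steps with $j(k)=j$ contribute nothing here, since their mean has not moved.

Take the geometric mean over $j\in J$, using (a) and (c). Then use (b) again to move all the means to $\lambda_J$. With a larger constant $C$, independent of $J$, we obtain

$$\|\Pi\|^2_{\lambda_J,D}<\delta':=\delta\exp(CKd^{-9/8}),\qquad D_k=\frac{(1-\theta)^2(1-d^{-1/4})\lambda_J^2}{\bar v_{Jk}}.$$

The bound on $K$ gives $\log(1/\delta')=(1-o(1))\log(1/\delta)$. Define

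$$u_d=\frac{\log^+(|P|^2/\delta')}{\log(1/\delta')},\qquad\mu_d=\frac1d\sum_J|J|\,\delta_{\lambda_J}.$$

Then $u_d\ge0$ is subharmonic, $u_d(0)=1$, and $\mu_d\to\mu$ weakly. Apply Lemma B.1 to each bin, multiply by $|J|\lambda_J^2/d$, and sum:

$$\int u_d\,dm_{\mu_d}\le(1+o(1))\frac{K}{d\log(1/\delta)}\le s+o(1).$$

The density of $m_{\mu_d}$ is at least $c(1+|\zeta|)^{-4}$. So the $u_d$ are bounded in $L^1_{\rm loc}$, and hence locally uniformly bounded by the sub-mean value inequality. Such a sequence of subharmonic functions has a subsequence converging in $L^1_{\rm loc}$ and almost everywhere to a subharmonic $u$, with $u\ge\limsup u_d$ pointwise [9, Theorem 4.1.9].

Thus $u\ge0$ and $u(0)\ge1$. The densities of $m_{\mu_d}$ converge off the real axis, so Fatou's lemma gives $\int u\,dm_\mu\le s$. This contradicts (1). ∎

## C The Hele-Shaw characterization

Write $m=m_\mu$. In the coordinate $1/(\zeta-\lambda^-)$, the set $\widehat{\mathbb C}\setminus\overline G$ is a bounded smooth domain on which $m$ has a smooth bounded density.

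We use the classical solution of the obstacle problem [6, Chapter 1]. On such a domain, let the obstacle be smooth and vanish on the boundary. Its least superharmonic majorant is then locally $C^{1,1}$, continuous up to the boundary, zero on the boundary, and harmonic off the contact set.

Let $\psi$ solve $\Delta\psi=2\pi(m-t\delta_0)$ with zero boundary values. Then $V=V_{t,G}$ is $\psi$ plus the least superharmonic majorant of $-\psi$. That majorant is nonnegative, so the pole of $-\psi$ can be smoothed without changing it. Hence $V$ vanishes on $\partial G$, is locally $C^{1,1}$ away from $0$, and satisfies (3) with equality on $\Omega=\{V>0\}$. The set $\Omega$ is symmetric by uniqueness. It is connected because, by the maximum principle, each component contains $0$.

**Lemma C.1.** *If $V(\infty)=0$, then $t\,u(0)\le\int u\,dm$ for every subharmonic $u\ge0$ on $\mathbb C$ that vanishes near $\overline G$.*

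*Proof.* We may assume the integral is finite. On the sphere, $V$ is nonnegative and $C^{1,1}$ near its zero at $\infty$. Therefore $V=O(|\zeta|^{-2})$ and $\nabla V=O(|\zeta|^{-3})$. Let $\chi_R$ be a standard cutoff, equal to $1$ for $|\zeta|\le R$ and to $0$ for $|\zeta|\ge2R$. If $u$ is smooth, (3) gives

$$0\le\int\chi_RV\,\Delta u\le2\pi\Big(\int\chi_Ru\,dm-t\,u(0)\Big)+CR^{-4}\int_{R\le|\zeta|\le2R}u\,d^2\zeta .$$

By mollification, the right side is nonnegative for general $u$ as well. The last term tends to zero as $R\to\infty$, since the density of $m$ is of order $|\zeta|^{-4}$ at infinity. ∎

**Lemma C.2.** *If $V(\infty)>0$, there is a real polynomial $Q$ with $|Q|<1$ on $\overline G$, with $Q'\ne0$ on $\{|Q|=1\}$, and with*

$$\int\log^+|Q|^2\,dm<t\log|Q(0)|^2.\tag{10}$$

*Proof.* Let $g_\Omega$ be the Green function of $\Omega$. Then

$$V=t\,g_\Omega(\cdot,0)-\int_\Omega g_\Omega(\cdot,\zeta)\,dm(\zeta),$$

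because the difference is bounded and harmonic, and tends to zero at the boundary outside a polar set. Let $g=g_\Omega(\cdot,\infty)$, extended by zero. Evaluating at $\infty$ gives $\int g\,dm<t\,g(0)$.

Let $F=\widehat{\mathbb C}\setminus\Omega$, a symmetric compact set containing $\overline G$. By the Bernstein–Walsh lemma [18, Theorem 5.5.7], every polynomial of degree at most $k$ with $|Q|\le1$ on $F$ satisfies $\log^+|Q|\le kg$. By the same theorem, there are such polynomials with $k^{-1}\log|Q(0)|\to g(0)$. For large $k$, they satisfy (10).

Multiply $Q$ by a unimodular constant so that $Q(0)>0$, and replace it by $\frac12(Q(\zeta)+\overline{Q(\bar\zeta)})$. This makes $Q$ real and preserves both $Q(0)$ and the bound on $F$. Finally, multiply by a constant slightly less than $1$, chosen so that no critical value has modulus $1$. ∎

**Proof of Theorem 1.2.** If $\infty\in\Omega_t$, Lemma C.2 gives a competitor in (1) of cost less than $t$.

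Conversely, let $t>\mathcal S(\mu)$, and choose a subharmonic $u\ge0$ with $\int u\,dm<t\,u(0)$. We claim that $u=0$ on $\Lambda$.

For $\mu$-almost every $\lambda$, the integral $I_\lambda=\int u\,|\zeta-\lambda|^{-4}d^2\zeta$ is finite. The sub-mean value inequality on a disc of radius $s$ gives $u(\lambda)\le s^2I_\lambda/\pi$, so $u(\lambda)=0$. By Assumption 1.1(2), $u$ vanishes at the isolated points of $\Lambda$ and almost everywhere on its intervals.

For any remaining $x\in\Lambda$, average $u$ over a segment in $\Lambda$ that ends at $x$ and shrinks to $x$. The average of $\log|y-w|-\log|x-w|$ over $y$ in the segment is bounded below by an absolute constant, and it tends to zero for each $w\ne x$. The Riesz measure of $u$ has no atom at $x$, since $u(x)$ is finite. The Riesz decomposition and Fatou's lemma now show that $u(x)$ is at most the limit of the averages, which is zero. This proves the claim.

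For small $\eta>0$, the function $u_\eta=(u-\eta)_+$ still satisfies $\int u_\eta\,dm<t\,u_\eta(0)$. It vanishes on the open set $\{u<\eta\}\supset\Lambda$. Choose $G$ with closure in this set. Lemma C.1 forces $V_{t,G}(\infty)>0$. ∎

## D The upper bound

### D.1 Sampling

For $S\succ0$, the probabilities $p_i=a_i^TSa_i/(n\operatorname{tr}(HS))$ give

$$\mathbb E[XSX]=\operatorname{tr}(HS)\,H.\tag{11}$$

Suppose now that $S=s(H)$ for a fixed positive continuous function $s$, that the matrix $U$ of left singular vectors is Haar distributed, and that $n=O(d)$. Then $p_i$ is proportional to $\sum_j\lambda_js(\lambda_j)U_{ij}^2$. This is an $O(1)$-Lipschitz function of a uniform point on the sphere in $\mathbb R^n$, and its mean is of order one. Concentration on the sphere and a union bound give $\max_i|np_i-1|\to0$ in probability, as in the key lemma of [15]. In this case, *uniform* sampling satisfies

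$$\mathbb E[XSX]\preceq(1+o(1))\operatorname{tr}(HS)\,H.\tag{12}$$

### D.2 The scheme

Fix $t>\mathcal S(\mu)$, and take $Q$ from Theorem 1.2 and Lemma C.2. Let $\Lambda'\subset(0,\infty)$ be a compact neighborhood of $\Lambda$ on which $|Q|<1$. For large $d$, it contains the spectrum of $H$.

Given an integer $L\ge1$, let $\zeta_1,\dots,\zeta_R$ be the roots of $Q^L=1$, where $R=L\deg Q$. They are distinct and form a symmetric set. Let $\phi_0,\dots,\phi_{R-1}$ be the real polynomials, with $\deg\phi_k=k$, that are orthonormal for the counting measure on these roots.

For a real polynomial $P$ of degree at most $R$, define $\Gamma_{P,l}$ and $s_P$ by

$$\frac{P(\zeta)-P(\lambda)}{\zeta-\lambda}=\sum_{l<\deg P}\Gamma_{P,l}(\lambda)\,\phi_l(\zeta),\qquad s_P=P^2+\sum_l\Gamma_{P,l}^2 .$$

If $P\ne0$, then $s_P>0$ on $\mathbb R$. Parseval's identity gives, on $\Lambda'$,

$$s_P(\lambda)=P(\lambda)^2+\sum_i\frac{|P(\zeta_i)-P(\lambda)|^2}{|\zeta_i-\lambda|^2}.\tag{13}$$

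Put $S_k=Hs_{\phi_k}(H)$ and $\beta_k=\lceil\operatorname{tr}(HS_k)\rceil$. Let $\bar X_k$ be the average of $\beta_k$ independent samples, drawn as in (11) with $S=S_k$. Define a linear map $P\mapsto y[P]$ by induction on the degree:

$$y[1]=y,\qquad y[\zeta\phi_k]=\bar X_k\,y[\phi_k]\quad(k<R).$$

The output is $y[P_*]$, where $P_*=Q^L/Q(0)^L$. Since $P_*(0)=1$, this is a scheme with $\sum_k\beta_k$ samples.

**Lemma D.1.** *If the input is independent of the draws and $\mathbb E\,yy^T=H$, then $\mathbb E\,y[P]y[P]^T\preceq Hs_P(H)$.*

*Proof.* Let $\xi_k=(\bar X_k-H)\,y[\phi_k]$. We first show that

$$y[P]=P(H)y+\sum_{l<\deg P}\Gamma_{P,l}(H)\,\xi_l.\tag{14}$$

Both sides are linear in $P$ and agree for $P=1$. Moreover $y[\zeta\phi_k]=Hy[\phi_k]+\xi_k$, while the divided difference of $\zeta\phi_k$ is $\phi_k(\zeta)$ plus $\lambda$ times that of $\phi_k$. So (14) follows by induction.

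Suppose that $\mathbb E\,\xi_l\xi_l^T\preceq H$ for all $l<k$. The terms of (14) are uncorrelated, so the lemma holds for $\deg P\le k$. In particular, $y[\phi_k]$ has second moment matrix at most $S_k$. By (11),

$$\mathbb E\,\xi_k\xi_k^T\preceq\beta_k^{-1}\operatorname{tr}(HS_k)H\preceq H,$$

which completes the induction. ∎

### D.3 Counting the samples

The following estimates hold as $L\to\infty$, uniformly for $\lambda\in\Lambda'$. The Lagrange basis polynomials at the roots satisfy

$$|\mathcal L_i(\lambda)|=\frac{|Q(\lambda)^L-1|}{L\,|Q'(\zeta_i)|\,|\lambda-\zeta_i|}=O(1/L).$$

Write $\vec\phi=(\phi_k)_{k<R}$. The square matrix $(\phi_k(\zeta_i))$ is unitary, so the vectors $\vec\phi(\zeta_i)$ are orthonormal. Since $\vec\phi(\lambda)=\sum_i\mathcal L_i(\lambda)\vec\phi(\zeta_i)$, we get $|\vec\phi(\lambda)|^2=O(1/L)$. Summing (13) over the $\phi_k$ gives

$$\sum_{k<R}s_{\phi_k}(\lambda)=(1+o(1))\sum_i\frac1{|\zeta_i-\lambda|^2}=(1+o(1))\,\frac L\pi\int\frac{\log^+|Q|^2}{|\zeta-\lambda|^4}\,d^2\zeta .$$

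The second equality holds because the sum, divided by $L$, is a Riemann sum for the left side of (8). Therefore

$$\lim_{d\to\infty}\frac1d\sum_k\beta_k=(1+o(1))\,L\int\log^+|Q|^2\,dm_\mu .$$

By (13), we also have $2s_{P_*}\le\delta_L:=CL\,|Q(0)|^{-2L}$ on $\Lambda'$. In view of (10), we can fix $L$ so large that $\delta_L<1$ and

$$\lim_{d\to\infty}\frac1d\sum_k\beta_k<t\log(1/\delta_L).$$

Lemmas D.1 and A.1 give $K(A,\delta_L)\le t\,d\log(1/\delta_L)$ for all large $d$. Running this method $\lceil\log(1/\delta)/\log(1/\delta_L)\rceil$ times in succession yields

$$K(A,\delta)\le t\,d\log(1/\delta)+t\,d\log(1/\delta_L).$$

Taking $t=\mathcal S(\mu)+\varepsilon$ proves the upper bound.

For Haar singular vectors, only the finitely many fixed functions $\lambda s_{\phi_k}(\lambda)$ are involved. By (12), we may sample uniformly after enlarging each batch by a factor $1+o(1)$. This completes the proof of Theorem 1.1. ∎

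## E Stepsize schedules: the proof of Theorem 1.3

**Upper bound.** Fix $\ell\in(0,\lambda^-)$. Put $S=H(H-\ell)^{-1}$ and $h=2/\operatorname{tr}(HS)$, and sample as in (11). Then

$$\mathbb E[(I-hX)S(I-hX)]=S-2hHS+2hH=(1-2h\ell)S .$$

Moreover $1/(2h\ell)=(1+o(1))\,d\,\Phi(\ell)/(4\ell)$. The quadratic forms $S$ and $H$ are comparable uniformly in $d$, so the upper bound follows. In the Haar case, use (12) and divide $h$ by $1+o(1)$.

**Lower bound.** Here $\Pi=\prod_k(1-h_kz_k)$, and transposition only reverses the order of the steps. Proposition A.3 gives

$$\prod_kF_{jk}\le\delta\quad\text{for all }j,\qquad F_{jk}=(1-h_k\lambda_j)^2+h_k^2\lambda_j^2o_{jk}.\tag{15}$$

Fix a positive continuous function $q$ on a neighborhood of $\Lambda$, and fix $\eta\in(0,1)$. Put $q_j=q(\lambda_j)$ and $Y=\int\lambda q^2d\mu\big/\int\lambda q\,d\mu$. We drop the index $k$ and claim that, for large $d$ and uniformly in $h$ and $v$,

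$$\sum_jq_j^2\log F_j\ge-\frac{(Y+\eta)^2}{1-\eta}.\tag{16}$$

*Small steps.* Let $\kappa_j=(Y+\eta\operatorname{sgn}h)/q_j$ if $v_j\le\eta$. Let $\kappa_j=0$ for the other indices, of which there are at most $1/\eta$. By the Cauchy–Schwarz inequality, $(1-h\lambda_j+h\lambda_j\kappa_j)^2\le F_j(1+\kappa_j^2/o_j)$. Hence

$$\sum_jq_j^2\log F_j\ge2\sum_jq_j^2\log|1+h\lambda_j(\kappa_j-1)|-\sum_j\frac{q_j^2\kappa_j^2}{o_j}.$$

The last sum is at most $(Y+\eta)^2/(1-\eta)$, because $\sum_jv_j\le1$. For small $|h|$, the first sum on the right is at least

$$d\,|h|\Big(\eta\int\lambda q\,d\mu-o(1)-C|h|\Big).$$

This is nonnegative for $|h|\le h_0$ and large $d$, where $h_0>0$ does not depend on $d$.

*Large steps.* If $|h|\ge h_0$, then $F_j\ge c\,o_j$. Let $j_0$ maximize $v_j$ and put $s=1-v_{j_0}$, so that $o_{j_0}\ge s$. The other $v_j$ are at most $\frac12$ and have sum at most $s$. So all the other indices have $o_j\ge1/(2s)$, and at least half of them have $o_j\ge(d-1)/(4s)$. For large $d$, it follows that

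$$\sum_jq_j^2\log F_j\ge c'd\log d-Cd+\Big(\sum_{j\ne j_0}q_j^2-q_{j_0}^2\Big)\log\frac1s\ge0 .$$

This proves (16). Sum it over $k$, use (15), and let $\eta\downarrow0$:

$$\liminf_{d\to\infty}\ \inf_{0<\delta<1}\frac{K_{\rm sgd}(A,\delta)}{d\log(1/\delta)}\ge\frac1{Y^2}\int q^2d\mu.\tag{17}$$

It remains to choose $q$. For $q=\lambda/(\lambda-\ell)$, we have

$$\int\lambda q\,d\mu=\Phi(\ell),\qquad\int q^2d\mu=\Phi'(\ell),\qquad\int\lambda q^2d\mu=\Phi(\ell)+\ell\Phi'(\ell).$$

If $\ell\Phi'(\ell)=\Phi(\ell)$ for some $\ell\in(0,\lambda^-)$, then $Y=2$. The right side of (17) is then $\Phi(\ell)/(4\ell)\ge\mathcal S_{\rm sgd}(\mu)$.

Otherwise $b_\ell=\Phi(\ell)/\ell-\Phi'(\ell)$ is positive on all of $(0,\lambda^-)$, since it is positive near $0$. Take $q^2=\lambda^2/(\lambda-\ell)^2+b_\ell\chi$, where $\chi\ge0$ is continuous, is supported within $\eta$ of $\lambda^-$, and satisfies $\int\chi\,d\mu=1$. Then

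$$\int q^2d\mu=\frac{\Phi(\ell)}{\ell}\ge4\,\mathcal S_{\rm sgd}(\mu),\qquad Y\le1+\frac{\lambda^-+\eta}{\ell}.$$

Letting $\ell\uparrow\lambda^-$ and $\eta\downarrow0$ in (17) completes the proof. ∎
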